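# An elementary proof of the oracle inequality for penalized contrast estimation in circular functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the penalized least squares estimator of the slope function which Brunel and Roche (2015) introduced for the functional linear model with a periodic, second order stationary regressor. We give a short and self-contained proof of their oracle inequality for the prediction error. Their argument requires a truncation and the inequalities of Talagrand and Bernstein. Here one variance computation, used twice, allows us to compare the noise with a Gaussian sequence and to bound the Gram matrix from below. The estimator, the penalty and the collection of models are unchanged, and only moments of order four are needed.

**Keywords.** Functional linear model, model selection, oracle inequality, prediction error, Gaussian multipliers.

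**MSC2010:** 62G05, 62J05, 60E15.

## 1 Introduction

The functional linear model describes a real response $Y$ by means of a random curve $X$ through the relation

$$Y=\int_0^1\beta(t)X(t)\,dt+\varepsilon. \tag{1}$$

The noise $\varepsilon$ is centred, has variance $\sigma^2$ and is independent of $X$. One observes $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The slope $\beta$ can be estimated by least squares on a finite dimensional space, whose dimension must then be chosen from the data.

For periodic and second order stationary curves, Comte and Johannes (2010) gave such a choice for weighted $\mathbf L^2$-risks. Brunel and Roche (2015) treated the prediction error. Their main result is an oracle inequality for a penalty proportional to the dimension. To prove it, they truncate both the noise and the Fourier coefficients of $X$, apply Talagrand's inequality to the bounded part of the resulting empirical process, and control the other part by high moments. They handle the Gram matrix entry by entry with Bernstein's inequality.

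A second approach is to condition on the design and appeal to the fixed design results of Baraud (2000). It is followed by Baraud (2002) and, for principal component regression, by Brunel *et al.* (2016). It allows smaller penalties and, for nested models, a noise with a moment of order $p>4$. The difficulty is then located in Baraud's moment inequality for suprema of empirical processes, which again relies on Talagrand's inequality. More recently, Sphabmixay (2026) has extended the procedure of Brunel and Roche to noisy discretized curves, under sub-Gaussian assumptions on the regressor.

The proof given here uses no result on empirical processes. Its probabilistic tools are the inequalities of Jensen, Markov and Cauchy–Schwarz. The main observation is that, once Gaussian multipliers are inserted, the noise vector can be coupled with a vector of *independent* Gaussian coordinates. The total squared error of this coupling is of order $D^2/n$, where $D$ is the largest dimension, and the hypotheses of the theorem make this quantity bounded. All the models are thus treated at once, and what remains is the maximum of a random walk with negative drift. The variance bound behind the coupling also controls the Gram matrix, when applied to blocks of observations.

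The individual devices are classical. The comparison of contrasts and the rough bound on the exceptional event follow Brunel and Roche (2015), in the line of Barron *et al.* (1999). Symmetrization with Gaussian multipliers can be found in Ledoux and Talagrand (1991). Coupling Gaussian vectors through square roots of their covariances is a usual way to bound their Wasserstein distance, on which see Givens and Shortt (1984). Random walks appear in ordered selection in Woodroofe (1982) and Cavalier and Golubev (2006). Splitting into blocks is the idea of median-of-means methods, and Mendelson (2017) uses it for lower bounds on quadratic forms. That the smallest eigenvalue of a Gram matrix can be controlled with few moments is known from Srivastava and Vershynin (2013) and Oliveira (2016), among others. Our contribution is to combine these ideas into a proof of the oracle inequality. No result of these works is assumed.

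Sections 2 and 3 fix the notation and recall the estimator. The oracle inequality and the resulting rates are established in Section 4, with the help of two lemmas proved in Appendix A.

## 2 Theoretical framework

### 2.1 Covariance operator and prediction error

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $\mathbf L^2([0,1])$. The curve $X$ is centred, with $\mathbf E\|X\|^2<\infty$ and covariance operator $\Gamma f=\mathbf E[\langle f,X\rangle X]$. In the circular model, $\Gamma$ is diagonal in the Fourier basis

$$\varphi_1\equiv1,\qquad \varphi_{2j}(t)=\sqrt2\cos(2\pi jt),\qquad \varphi_{2j+1}(t)=\sqrt2\sin(2\pi jt).$$

This is the only use made of periodicity and stationarity. The corresponding eigenvalues $\lambda_j$ are assumed positive, and we put $\rho:=\max_j\lambda_j$.

The prediction error of an estimator $\hat\beta$ is $\|\hat\beta-\beta\|_\Gamma^2$, where

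$$\|f\|_\Gamma^2:=\mathbf E[\langle f,X\rangle^2]=\sum_{j\ge1}\lambda_j\langle f,\varphi_j\rangle^2 .$$

We also write $\langle f,g\rangle_n:=\frac1n\sum_{i=1}^n\langle f,X_i\rangle\langle g,X_i\rangle$ and $\|f\|_n^2:=\langle f,f\rangle_n$. Thus $\mathbf E\|f\|_n^2=\|f\|_\Gamma^2$ for deterministic $f$, and $\mathbf E[Y^2]=\sigma^2+\|\beta\|_\Gamma^2$.

### 2.2 Models and normalized coordinates

For $m\in\mathcal M_n:=\{1,\dots,N_n\}$, let $D_m:=2m+1$ and $S_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_{D_m}\}$. The largest model is $\mathcal S_n:=S_{N_n}$, of dimension $D:=D_{N_n}$. Define

$$\xi_i:=\Big(\frac{\langle\varphi_j,X_i\rangle}{\sqrt{\lambda_j}}\Big)_{1\le j\le D},\qquad \Psi:=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top,\qquad Z:=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\xi_i ,$$

and note that $\mathbf E[\xi_i\xi_i^\top]=I$. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|_F$ the Frobenius norm and by $\succeq$ the usual order on symmetric matrices. For $f\in\mathcal S_n$, the vector $[f]:=(\sqrt{\lambda_j}\langle f,\varphi_j\rangle)_{j\le D}$ satisfies $\langle f,X_i\rangle=[f]^\top\xi_i$, and

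$$\|f\|_\Gamma=|[f]|,\qquad \|f\|_n^2=[f]^\top\Psi[f],\qquad \frac1n\sum_{i=1}^n\varepsilon_i\langle f,X_i\rangle=\frac{[f]^\top Z}{\sqrt n}. \tag{2}$$

## 3 Estimation procedure

We recall the construction of Brunel and Roche (2015). For $n\ge3$, set

$$u_n:=\frac1{\sqrt{\ln n}},\qquad s_n:=\frac{2}{n^2}(1-u_n)\ \ge\ \frac1{11n^2}.$$

The restriction $n\ge3$ is implicit in their definition, which needs a positive threshold $s_n$.

Let $\bar G$ be the event on which, for every $m\in\mathcal M_n$, the matrix $(\langle\varphi_j,\varphi_k\rangle_n)_{j,k\le D_m}$ has all its eigenvalues at least $s_n$. Since the models are nested,

$$\bar G=\{\|f\|_n^2\ge s_n\|f\|^2\ \text{ for all }f\in\mathcal S_n\}. \tag{3}$$

On $\bar G$, the contrast $\gamma_n(f):=\frac1n\sum_{i=1}^n(Y_i-\langle f,X_i\rangle)^2$ has a unique minimizer $\hat\beta_m$ in each $S_m$, and one selects

$$\hat m\in\arg\min_{m\in\mathcal M_n}\big(\gamma_n(\hat\beta_m)+\operatorname{pen}(m)\big),\qquad \operatorname{pen}(m):=\kappa\,\sigma^2\frac{D_m}{n}.$$

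The estimator is $\tilde\beta:=\hat\beta_{\hat m}$ on $\bar G$ and $\tilde\beta:=0$ elsewhere. Brunel and Roche take $\kappa=4\theta(1+2\delta)$ with $\theta>8$ and $\delta>0$. We allow any $\kappa\ge32$, which covers all these values.

## 4 Main result—Risk bound

### 4.1 Oracle inequality

Our only moment assumption is the following.

$(\mathcal H_4)$: *There are constants $\tau$ and $v$ such that $\mathbf E[\varepsilon^4]\le\tau\sigma^4$ and $\mathbf E[\langle\varphi_j,X\rangle^4]\le v^2\lambda_j^2$ for $j=1,\dots,D$.*

**Theorem 1.** *Let $n\ge3$ and $\kappa\ge32$. Assume $(\mathcal H_4)$ and, for some constant $K$,*

$$\min_{1\le j\le D}\lambda_j\ge\frac2{n^2},\qquad D\le K\sqrt{\frac n{\ln^3n}}. \tag{4}$$

*There is a constant $C$, depending only on $K$, $v$, $\tau$ and $\rho$, such that for every $\beta\in\mathbf L^2([0,1])$,*

$$\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le34\min_{m\in\mathcal M_n}\Big(\inf_{f\in S_m}\|\beta-f\|_\Gamma^2+\operatorname{pen}(m)\Big)+\frac Cn\big(\sigma^2+\|\beta\|_\Gamma^2\big). \tag{5}$$

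*Remark 1.* This contains Theorem 1 of Brunel and Roche (2015). Besides (4), they assume that $\tau_p:=\mathbf E|\varepsilon|^p<\infty$ for some $p>6$, that $\mathbf E[\langle\beta,X\rangle^4]<\infty$, and that

$$\mathbf E\Big|\frac{\langle\varphi_j,X\rangle}{\sqrt{\lambda_j}}\Big|^{2q}\le\frac{q!}2v^2c^{q-2}\qquad\text{for all }q\ge2,\ j\le D.$$

The case $q=2$ and the bound $\mathbf E[\varepsilon^4]\le\tau_p^{4/p}$ give $(\mathcal H_4)$. Their conclusion is (5) with an unspecified constant in place of $34$ and with the remainder $\frac Cn(1+\|\beta\|_\Gamma^2+\mathbf E[\langle\beta,X\rangle^4]^{1/2})$. Since their constant may depend on $K,\Gamma,p,\tau_p,\sigma^2,c,v,\theta$ and $\delta$, it follows from (5).

*Proof.* We introduce one random variable for the noise and one event for the design:

$$W:=\max_{0\le d\le D}\ \sum_{j=1}^d(Z_j^2-8\sigma^2)\ \ge0,\qquad \Omega:=\{\Psi\succeq(1-u_n)I\}.$$

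They are controlled by the next two lemmas, proved in Appendix A under the assumptions of the theorem.

**Lemma 1.** *There is a numerical constant $c_0$ such that $\mathbf E[W]\le\sigma^2\big(c_0+4\pi\tau v^2D^2/n\big)$.*

**Lemma 2.** *There is an integer $n_0$, depending only on $K$ and $v$, such that for $n\ge n_0$ we have $u_n\le1/4$ and $\mathbf P(\Omega^c\mid X_1,Y_1)\le n^{-3}$ almost surely.*

Suppose first that $n\ge n_0$.

**Risk on $\Omega$.** On this event, (2) and (4) show that every $h\in\mathcal S_n$ satisfies

$$\|h\|_n^2\ge(1-u_n)\|h\|_\Gamma^2\ge s_n\|h\|^2. \tag{6}$$

In particular $\Omega\subset\bar G$. Fix $m\in\mathcal M_n$ and $f\in S_m$, and put $h:=\tilde\beta-f\in S_{m\vee\hat m}$. Expanding the squares in $\gamma_n(\tilde\beta)+\operatorname{pen}(\hat m)\le\gamma_n(f)+\operatorname{pen}(m)$ gives

$$\|h\|_n^2\le2\langle h,\beta-f\rangle_n+\frac2{\sqrt n}[h]^\top Z+\operatorname{pen}(m)-\operatorname{pen}(\hat m). \tag{7}$$

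The first term on the right is at most $\frac12\|h\|_n^2+2\|\beta-f\|_n^2$. The coordinates of $[h]$ vanish beyond $D_{m\vee\hat m}$ and $\kappa\ge32$, so the second term satisfies

$$\frac2{\sqrt n}[h]^\top Z\le\frac14\|h\|_\Gamma^2+\frac4n\sum_{j\le D_{m\vee\hat m}}Z_j^2\le\frac14\|h\|_\Gamma^2+\frac{4W}n+\operatorname{pen}(m)+\operatorname{pen}(\hat m).$$

By (6), $\frac12\|h\|_n^2\ge\frac38\|h\|_\Gamma^2$. Hence (7) yields

$$\frac18\|h\|_\Gamma^2\le2\|\beta-f\|_n^2+2\operatorname{pen}(m)+\frac{4W}n .$$

We use $\|\tilde\beta-\beta\|_\Gamma^2\le2\|h\|_\Gamma^2+2\|\beta-f\|_\Gamma^2$ and take expectations:

$$\mathbf E\big[\|\tilde\beta-\beta\|_\Gamma^2\mathbf 1_\Omega\big]\le34\|\beta-f\|_\Gamma^2+32\operatorname{pen}(m)+\frac{64}n\mathbf E[W]. \tag{8}$$

**Risk on $\Omega^c$.** On $\bar G$, the vector $(\langle\tilde\beta,X_i\rangle)_{i\le n}$ is an orthogonal projection of $(Y_i)_{i\le n}$, and outside $\bar G$ we have $\tilde\beta=0$. By (3), in both cases,

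$$\|\tilde\beta\|_\Gamma^2\le\rho\|\tilde\beta\|^2\le\frac\rho{s_n}\|\tilde\beta\|_n^2\le11\rho\,n^2\cdot\frac1n\sum_{i=1}^nY_i^2. \tag{9}$$

The event $\Omega$ is invariant under permutations of the sample, so $\mathbf E[Y_i^2\mathbf 1_{\Omega^c}]$ does not depend on $i$. With Lemma 2, this gives

$$\mathbf E\big[\|\tilde\beta-\beta\|_\Gamma^2\mathbf 1_{\Omega^c}\big]\le\mathbf E\big[(22\rho\,n^2Y_1^2+2\|\beta\|_\Gamma^2)\mathbf 1_{\Omega^c}\big]\le\frac{22\rho+2}n\big(\sigma^2+\|\beta\|_\Gamma^2\big). \tag{10}$$

Add (8) and (10), apply Lemma 1 with $D^2/n\le K^2$, and optimize over $f$ and $m$. This proves (5) for $n\ge n_0$.

If $3\le n<n_0$, then (9) alone bounds the risk by $(22\rho+2)n^2(\sigma^2+\|\beta\|_\Gamma^2)$, and $n^2\le n_0^3/n$. So (5) holds for all $n\ge3$ with

$$C=64(c_0+4\pi\tau v^2K^2)+(22\rho+2)n_0^3.\qquad\square$$

*Remark 2.* The integer $n_0$ provided by the proof is very large, and the value of $C$ is not meant for numerical use.

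### 4.2 Convergence rates over Sobolev ellipsoids

The rates of Brunel and Roche (2015) follow by their usual balance of bias and variance, now under $(\mathcal H_4)$. For $r,L>0$, let

$$\mathcal E(r,L):=\Big\{\beta:\ \sum_{j\ge1}j^{2r}\langle\beta,\varphi_j\rangle^2\le L^2\Big\}.$$

Any bounded subset of the periodic Sobolev space of order $r$ lies in such an ellipsoid. We make explicit the requirement that the collection of models reaches the optimal dimension.

**Theorem 2.** *Under the assumptions of Theorem 1, the following bounds hold for $a,c>0$, with constants $C_P$ and $C_E$ independent of $n$.*

**Polynomial case.** *If $\lambda_j\le cj^{-2a}$ for all $j$ and $D\ge d_n:=n^{1/(2r+2a+1)}$, then*

$$\sup_{\beta\in\mathcal E(r,L)}\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le C_P\,n^{-(2r+2a)/(2r+2a+1)}.$$

**Exponential case.** *If $\lambda_j\le c\exp(-j^{2a})$ for all $j$ and $D\ge d_n:=(\ln n)^{1/(2a)}$, then*

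$$\sup_{\beta\in\mathcal E(r,L)}\mathbf E\|\tilde\beta-\beta\|_\Gamma^2\le C_E\,n^{-1}(\ln n)^{1/(2a)}.$$

*Proof.* Take the smallest $m$ with $D_m\ge d_n$. Then $D_m\le3d_n$, so $\operatorname{pen}(m)\le3\kappa\sigma^2d_n/n$. For $\beta\in\mathcal E(r,L)$ we have $\|\beta\|_\Gamma^2\le\rho L^2$ and, in both cases,

$$\inf_{f\in S_m}\|\beta-f\|_\Gamma^2\le L^2\sup_{j>D_m}\lambda_jj^{-2r}\le cL^2\frac{d_n}n.$$

By (5), the risk is at most a constant times $d_n/n$. $\square$

## A Proofs of the technical lemmas

Both lemmas rest on the same computation. Let $w_1,\dots,w_\ell$ be i.i.d. real variables with mean one, independent of the curves. Then $\mathbf E[w_i\xi_i\xi_i^\top]=I$, and $\mathbf E[\xi_{1j}^2\xi_{1k}^2]\le v^2$ by $(\mathcal H_4)$ and the Cauchy–Schwarz inequality. Therefore

$$\mathbf E\Big\|\frac1\ell\sum_{i=1}^\ell w_i\xi_i\xi_i^\top-I\Big\|_F^2=\frac1\ell\sum_{j,k\le D}\operatorname{Var}(w_1\xi_{1j}\xi_{1k})\le\mathbf E[w_1^2]\,\frac{v^2D^2}\ell. \tag{11}$$

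*Proof of Lemma 1.* If $\sigma=0$ then $W=0$. Otherwise we may rescale the noise so that $\sigma=1$. Then $W=F(Z)$, where

$$F(z):=\max_{0\le d\le D}\sum_{j=1}^d(z_j^2-8)$$

is a nonnegative convex function on $\mathbf R^D$.

**Gaussian multipliers.** Let $(\varepsilon_i^*)$ be a copy of $(\varepsilon_i)$ and let $(g_i)$ be i.i.d. standard Gaussian variables, the two sequences being independent of each other and of the sample. The variables $\eta_i:=(\varepsilon_i-\varepsilon_i^*)/\sqrt2$ are symmetric, with $\mathbf E[\eta_i^2]=1$ and $\mathbf E[\eta_i^4]\le(\tau+3)/2\le2\tau$.

Since $\mathbf E|g_i|=\sqrt{2/\pi}$, the vector $Z$ is the conditional expectation of $\sqrt{\pi/n}\sum_i|g_i|\eta_i\xi_i$ given the sample. By symmetry, $(|g_i|\eta_i)_i$ has the same law as $(g_i\eta_i)_i$, and both sequences are independent of the curves. Jensen's inequality thus gives

$$\mathbf E[W]\le\mathbf E\,F\Big(\sqrt{\frac\pi n}\sum_{i=1}^ng_i\eta_i\xi_i\Big)=\mathbf E\,F\big(\sqrt\pi\,\Sigma^{1/2}\zeta\big),\qquad\Sigma:=\frac1n\sum_{i=1}^n\eta_i^2\xi_i\xi_i^\top, \tag{12}$$

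where $\zeta\sim\mathcal N(0,I)$ is independent of everything else. The equality holds because, given all the $\eta_i$ and $\xi_i$, both arguments of $F$ have law $\mathcal N(0,\pi\Sigma)$.

**Coupling with independent coordinates.** Write $\Sigma^{1/2}\zeta=\zeta+R$ with $R:=(\Sigma^{1/2}-I)\zeta$. From $(\zeta_j+R_j)^2\le2\zeta_j^2+2R_j^2$ we get

$$F\big(\sqrt\pi\,\Sigma^{1/2}\zeta\big)\le2\pi|R|^2+\max_{0\le d\le D}U_d,\qquad U_d:=\sum_{j=1}^d(2\pi\zeta_j^2-8). \tag{13}$$

Apply $|\sqrt x-1|\le|x-1|$ to the eigenvalues of $\Sigma$, and then (11) with $w_i=\eta_i^2$:

$$\mathbf E|R|^2=\mathbf E\|\Sigma^{1/2}-I\|_F^2\le\mathbf E\|\Sigma-I\|_F^2\le\frac{2\tau v^2D^2}n. \tag{14}$$

**The random walk.** The function $M(t):=\mathbf E[e^{tU_1}]=e^{-8t}(1-4\pi t)^{-1/2}$, defined for $t<1/(4\pi)$, satisfies $M(0)=1$ and $M'(0)=2\pi-8<0$. Fix a number $t>0$ with $M(t)<1$. As $x\le e^{tx}/t$ and the increments of $(U_d)$ are i.i.d.,

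$$\mathbf E\Big[\max_{0\le d\le D}U_d\Big]\le\frac1t\sum_{d\ge0}M(t)^d=:c_0<\infty. \tag{15}$$

The lemma follows from (12)–(15). $\square$

*Proof of Lemma 2.* Put $B:=\lceil12(\ln n)^{3/2}\rceil$ and $\ell:=\lfloor(n-1)/B\rfloor$, so that $n-B\le B\ell\le n-1$. By (4), $vD/\sqrt\ell=O((\ln n)^{-3/4})=o(u_n)$, and clearly $B/n=o(u_n)$. We can therefore choose $n_0=n_0(K,v)$ such that, for $n\ge n_0$,

$$\ell\ge1,\qquad u_n\le\frac14,\qquad\frac{vD}{\sqrt\ell}\le\frac{u_n}8,\qquad\frac Bn\le\frac{u_n}2.$$

Take disjoint subsets $J_1,\dots,J_B$ of $\{2,\dots,n\}$, each of size $\ell$, and set

$$\Psi_b:=\frac1\ell\sum_{i\in J_b}\xi_i\xi_i^\top,\qquad T_b:=\min\big(1,\|\Psi_b-I\|_F\big),\qquad\bar T:=\frac1B\sum_{b=1}^BT_b.$$

The matrix $\Psi_b$ is nonnegative and its eigenvalues lie within $\|\Psi_b-I\|_F$ of $1$. Hence $\Psi_b\succeq(1-T_b)I$. Dropping the observations outside the blocks can only decrease $\Psi$, so

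$$\Psi\succeq\frac\ell n\sum_{b=1}^B\Psi_b\succeq\Big(1-\frac Bn\Big)(1-\bar T)\,I\succeq\Big(1-\frac{u_n}2-\bar T\Big)I.$$

Thus $\Omega^c\subset\{\bar T>u_n/2\}$, and the latter event is independent of $(X_1,Y_1)$.

The $T_b$ are independent, and (11) with $w_i=1$ gives $\mathbf E[T_b]\le vD/\sqrt\ell\le u_n/8$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbf E[e^{T_b}]\le e^{u_n/4}$. By Markov's inequality,

$$\mathbf P(\Omega^c\mid X_1,Y_1)\le\mathbf P\big(\bar T>u_n/2\big)\le e^{-Bu_n/2}\prod_{b=1}^B\mathbf E[e^{T_b}]\le e^{-Bu_n/4}\le n^{-3}.\qquad\square$$
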